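# Approximating Unsplittable Flows with Energy Constraints: Packets of Different Lengths in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the Min-Cost Unsplittable Flow with Energy Constraints problem. Each of several packets must travel along one path of an $n$-node directed graph to a common base station. Sending a packet of length $d$ over an edge $e$ takes $d\cdot w(e)$ units of energy from the battery of the tail of $e$. For packets of equal length, Nutov showed that the natural LP-relaxation can be rounded while exceeding the batteries by a constant factor. We ask whether this remains true when the lengths differ. We show that it does not, but that the loss is only doubly logarithmic.

Let $D$ be the ratio of the largest length to the smallest. For every fixed $\varepsilon>0$ we give a deterministic polynomial time algorithm that, whenever the LP is feasible, finds a routing of cost at most $1+\varepsilon$ times the LP value that exceeds the batteries by a factor $O(1+\min\{\log D,\log\log n\})$. This improves the $O(\log n/\log\log n)$ factor of randomized rounding. Conversely, there are LP-feasible instances that require a factor $1+\log_2D=\Omega(\log\log n/\log\log\log n)$, even with an acyclic graph and a single origin. Finally, with several origins, no constant factor can be achieved in polynomial time unless P = NP.

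**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory, Network problems

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

### 1.1 Problem definition and motivation

Sensors in a wireless network forward data to a base station, and pay for every transmission from a limited battery. Bodlaender, Tan, van Dijk and van Leeuwen [3] and Nutov [14] studied this setting with packets that cannot be split. In their model all packets are alike, so a routing is an integral flow. However, one sensor may report a temperature while another reports an image, and the energy of a transmission grows with the length of the packet. We study the same model with packets of different lengths.

For a path or an edge set $P$, let $\delta_P(v)$ be the set of edges of $P$ that leave $v$. Let $n=|V|$.

**Min-Cost Unsplittable Flow with Energy Constraints**

*Instance:* A directed graph $G=(V,E)$ with edge-costs $c(e)\ge0$, edge-weights $w(e)\ge0$, battery capacities $b(v)>0$, a base station $s\in V$, and a set of packets. Packet $i$ has an origin $r_i\ne s$ and a length $d_i>0$.

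*Objective:* Find a *routing*, namely an $r_is$-path $P_i$ for every packet $i$, of minimum cost $\sum_i d_i\,c(P_i)$, that satisfies the energy constraints

$$\sum_i d_i\,w(\delta_{P_i}(v))\le b(v)\qquad\text{for all }v\in V.\tag{1}$$

The left-hand side of (1) is the *energy* of $v$. Deciding feasibility is NP-hard already for equal lengths [3], so we consider bicriteria approximation. The *overload* of a routing is the largest ratio between the energy of a node and its battery capacity. A routing of overload $\beta>0$ can be repeated for $\lfloor1/\beta\rfloor$ rounds. Hence minimizing the overload corresponds to the Single Topology version of the network lifetime problem.

Let $\tau^*$ be the optimal value of the natural LP-relaxation, which minimizes $\sum_i d_i\,(c\cdot x_i)$ over the following polytope $\Pi$:

$$\begin{aligned}
&x_i\in[0,1]^E\text{ is an }r_is\text{-flow of value }1&&\text{for all }i\\
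&x_i(vu)=0&&\text{whenever }d_i\,w(vu)>b(v)\\
&\textstyle\sum_i\sum_{e\in\delta_E(v)}d_i\,w(e)\,x_i(e)\le b(v)&&\text{for all }v\in V.
\end{aligned}$$

Two special cases admit constant overload.

- **Equal lengths.** Nutov's algorithm for Weighted-Degree Constrained Min-Cost $k$-Flow [14, Theorem 1.2] gives cost at most $\tau^*$ and overload at most 4. The edges excluded by the second line of $\Pi$ must be deleted first.
- **Equal weights on the edges leaving each node.** Up to reversing the edges, this is Kleinberg's Single-Source Unsplittable Flow problem [11]. Constant factors are known [7, 12], also with costs [19]. See Kumar and Swamy [13] for recent results, and [18] for the hardness of the maximization version.

It is natural to ask whether a constant is possible when both lengths and weights vary. The usual method for unsplittable flows [12] groups the lengths by powers of 2 and rounds each group separately, so that the errors form a geometric series. This argument fails here. Short packets may leave a node on heavy edges, so the error of *every* group can be a whole battery. The method gives only $O(1+\log D)$, where $D=\max_i d_i/\min_i d_i$.

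In terms of $n$, the best earlier bound we know of is $O(\log n/\log\log n)$, by randomized rounding [16, 15]. That bound does not use the fact that the destination is common. With arbitrary destinations it is optimal under a standard complexity assumption [5].

### 1.2 Our results

**THEOREM 1.1.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial time algorithm that either correctly reports that $\Pi$ is empty, or computes a routing of cost at most $(1+\varepsilon)\tau^*$ and overload $O(1+\min\{\log D,\log\log n\})$.*

Binary search on a common scaling factor of the batteries gives the same approximation ratio for minimizing the overload. The next theorem shows that, relative to the LP, the dependence on $D$ is optimal, and the dependence on $n$ is optimal up to a factor $O(\log\log\log n)$.

**THEOREM 1.2.** *For every integer $C\ge2$ there is an instance with an acyclic graph, a single origin, and lengths $1,2,4,\dots,2^{C-1}$, in which $\Pi$ is nonempty but every routing has overload at least $C$. In this instance $C=1+\log_2D=\Omega(\log\log n/\log\log\log n)$.*

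Methods that do not use this LP cannot give a constant either.

**THEOREM 1.3.** *For every fixed integer $C\ge2$, it is NP-hard to distinguish instances that have a routing satisfying (1) from instances in which every routing has overload at least $C$. This holds for acyclic graphs with several origins. Moreover, there is a constant $\gamma>0$ such that the minimum overload cannot be approximated in polynomial time within $(\log\log n)^\gamma$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log\log N)})$.*

We leave open the remaining $\log\log\log n$ factor and the best value of $\gamma$.

The algorithm uses the fact that a path that can carry a long packet can carry many much shorter ones almost for free. We therefore let the rounded flow of the short packets violate flow conservation. We keep the prefix sums of the violations small along the paths of the long packets, and then repair the flow along these paths. This gives constant overload when distinct lengths differ by a polylogarithmic factor, and every instance splits into $O(\log\log n)$ instances of this kind.

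Several tools are borrowed. Dropping a constraint once it has few fractional variables goes back to Beck and Fiala [2], and was used for weighted degrees in [9, 14]. Controlling prefix sums by blocks over logarithmically many phases appears in bin packing [10] and in the discrepancy of permutations [4]. Recursive constructions on a line with doubly logarithmic gaps, and the encoding of inconsistent labels as congestion, were used for other problems by Chuzhoy and Naor [6].

## 2. PROOF OF THEOREM 1.1

Dividing the weights of the edges leaving $v$ by $b(v)$, we assume from now on that $b(v)=1$ for all $v$. We may take $\varepsilon\le1$ to be rational. Set

$$L=\lceil\log_2(2n/\varepsilon)\rceil,\qquad M=7\lceil\log_2(4n^2L)\rceil,\qquad R=4ML/\varepsilon .$$

A *candidate system* gives each packet $i$ a list of $L$ simple $r_is$-paths, called its *candidates*. A path may be repeated, and its copies count as different candidates. The cost $\kappa$ and the energies $\lambda(v)$ of the system are those of the fractional routing that sends $1/L$ of each packet along each of its candidates.

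We deduce Theorem 1.1 from the following statement, which is proved in Section 3.

**THEOREM 2.1.** *Suppose we are given a candidate system for at most $n$ packets, such that $d_iw(e)\le2$ for every edge $e$ of every candidate of packet $i$. If any two distinct lengths differ by a factor of at least $R$, then one can compute in polynomial time a routing of cost at most $(1+\varepsilon)\kappa$ in which every node $v$ has energy at most $(1+\varepsilon)\lambda(v)+10$.*

To obtain a candidate system we use Raghavan's method of conditional expectations [15].

**LEMMA 2.2.** *Given a point of $\Pi$ of cost $\tau$, decomposed into paths, one can choose from these paths in polynomial time a candidate system with $\kappa\le(1+\varepsilon)\tau$ and $\lambda(v)\le3$ for all $v$.*

PROOF. Draw the candidates independently, according to the path decomposition. For a candidate $P$ of packet $i$, let $X(P,v)=d_iw(\delta_P(v))\in[0,1]$. For every $v$ we have $\mathbb E\sum_PX(P,v)\le L$. Define

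$$\Phi=\frac{\kappa}{(1+\varepsilon)\tau}+8^{-L}\sum_{v}\prod_P\bigl(1+X(P,v)\bigr),$$

omitting the first term if $\tau=0$. By independence,

$$\mathbb E\,\Phi\le\frac1{1+\varepsilon}+n\,8^{-L}\exp(L)\le\frac1{1+\varepsilon}+\frac\varepsilon2\le1 .$$

The conditional expectations of $\Phi$ can be computed exactly. Thus we can fix the candidates one at a time so that finally $\Phi\le1$. This gives the bound on $\kappa$. Since $2^X\le1+X$ on $[0,1]$, it also gives $2^{L\lambda(v)}\le8^L$ for every $v$. ∎

The algorithm of Theorem 1.1 is as follows.

1. Solve the LP, and stop if $\Pi$ is empty. Decompose the solution into simple paths, discarding cycles. Compute a basic optimal solution of the LP that has one variable for each packet and each path in its decomposition.
2. Route every packet that now uses only one path along that path. Apply Lemma 2.2 to the remaining packets.
3. Round the lengths of the remaining packets up to integer powers of $1+\varepsilon$. Let $g=\lceil\log_{1+\varepsilon}R\rceil$. Partition these packets into *families* according to the exponent modulo $g$.
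4. Route each nonempty family by Theorem 2.1, using the rounded lengths.

The path LP in step 1 has one equation per packet and $n$ energy constraints. So the number of positive variables exceeds the number of packets by at most $n$, and at most $n$ packets remain in step 2. Rounding increases each length by a factor of at most $1+\varepsilon\le2$, and distinct rounded lengths in a family differ by a factor of at least $R$. Hence Theorem 2.1 applies.

The number of nonempty families is $g'\le\min\{g,\,2+\log_{1+\varepsilon}D\}$. For fixed $\varepsilon$ we have $R=O(\log^2n)$, so $g'=O(1+\min\{\log D,\log\log n\})$.

The packets routed in step 2 use energy at most 1 at every node. Summing over the families, the total energy of a node is at most

$$1+3(1+\varepsilon)^2+10g'\le13+10g'.$$

The total cost is at most $(1+\varepsilon)^3\tau^*\le(1+7\varepsilon)\tau^*$. Replacing $\varepsilon$ by $\varepsilon/7$ proves Theorem 1.1.

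## 3. PROOF OF THEOREM 2.1

### 3.1 Relaxed flow conservation

Let $\ell_1<\ell_2<\cdots$ be the distinct lengths. Packets of length $\ell_j$, and their candidates, have *class* $j$. Delete the nodes that lie on no candidate. For $v\ne s$, let $\mathrm{top}(v)$ be the largest class of a candidate containing $v$, and fix one candidate $Q(v)$ of this class that contains $v$.

A *hop* is a pair $(P,e)$, where $P$ is a candidate and $e$ is an edge of $P$. Its class is that of $P$. Let $y$ assign to each hop a value in $[0,1]$. A hop $h=(P,e)$ of class $j$ contributes $\ell_jc(e)y(h)$ to the cost of $y$, and $\ell_jw(e)y(h)$ to the energy of the tail of $e$.

Each hop $h$ has two *ends*, one at its head and one at its tail. Their *values* are $y(h)$ and $-y(h)$, respectively. For $v\ne s$, let $\sigma(v,j)$ be the number of packets of class $j$ with origin $v$, and define the *excess*

$$\mathrm{ex}(v,j)=\sigma(v,j)+\bigl(\text{total value of the ends of class }j\text{ at }v\bigr).$$

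The vector $y\equiv1/L$ has cost $\kappa$ and energies $\lambda(v)$, and all its excesses are zero.

For a candidate $Q=(v_0,\dots,v_t)$, a class $j$ smaller than that of $Q$, and $0\le i<t$, let

$$S(Q,j,i)=\sum_{l\le i:\ Q(v_l)=Q}\mathrm{ex}(v_l,j).$$

**LEMMA 3.1.** *One can compute in polynomial time a $0/1$ vector $y$ such that:*

*(i) the cost of $y$ is at most $\kappa$;*

*(ii) every node $v$ has energy at most $\lambda(v)+10$;*

*(iii) $\mathrm{ex}(v,\mathrm{top}(v))=0$ for all $v\ne s$;*

*(iv) $|S(Q,j,i)|\le M$ for all $Q,j,i$ as above.*

We first show that this lemma implies Theorem 2.1. For each class $j$, define an edge function $f_j$ as the sum of the following contributions.

- Every hop $h=(P,e)$ of class $j$ contributes $y(h)$ to $e$.
- Every candidate $Q=(v_0,\dots,v_t)$ of class larger than $j$ contributes $M+S(Q,j,i)$ to each of its edges $v_iv_{i+1}$.

By (iv), each contribution of the second kind is an integer in $[0,2M]$. So $f_j$ is nonnegative and integral.

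Consider the net outflow of $f_j$ at a node $v\ne s$. The hops give $\sigma(v,j)-\mathrm{ex}(v,j)$. A candidate $Q$ of larger class gives $M$ if it starts at $v$, and in addition it gives $\mathrm{ex}(v,j)$ if $Q=Q(v)$. Thus the excess cancels when $j<\mathrm{top}(v)$. When $j=\mathrm{top}(v)$ the excess is zero by (iii). When $j>\mathrm{top}(v)$ it is zero because no candidate of class $j$ contains $v$.

Hence the net outflow is at least $\sigma(v,j)$ at every $v\ne s$. A path decomposition of $f_j$ therefore contains at least $\sigma(v,j)$ paths from each $v$ to $s$. We assign such paths to the packets of class $j$, and discard the rest of $f_j$.

It remains to bound the contributions of the second kind. On any edge of a candidate $Q$ of class $k$, the contributions of $Q$ to all the $f_j$ carry a total length of at most

$$2M\sum_{j<k}\ell_j\le\frac{4M\ell_k}{R}=\varepsilon\cdot\frac{\ell_k}{L}.$$

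This is $\varepsilon$ times the length that the candidate system sends along $Q$. So these contributions add at most $\varepsilon\kappa$ to the cost and at most $\varepsilon\lambda(v)$ to the energy of $v$. Together with (i) and (ii), this gives Theorem 2.1.

### 3.2 The algorithm

An end of class $j$ at $v$ is *main* if $v\ne s$ and $j=\mathrm{top}(v)$. All other ends are *loose*. A hop $h$ is *fractional* if $0<y(h)<1$, and then its ends are also called fractional.

For every candidate $Q$ and every smaller class $j$, form a *list*. It consists of all ends of class $j$ at the nodes $v$ with $Q(v)=Q$, ordered by the position of $v$ on $Q$, with ties broken in a fixed way. The lists are disjoint and contain only loose ends. Each $S(Q,j,i)$ is a constant plus the total value of a prefix of a list.

The algorithm starts with $y\equiv1/L$. A hop that reaches 0 or 1 keeps that value. While there is a fractional hop, the algorithm performs the following *phase*.

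1. In each list, split the fractional ends into *blocks* of 8 consecutive fractional ends, leaving at most 7 over at the end of the list. Record the total value of each block.
2. Replace $y$ by a basic solution of minimum cost of the LP whose variables are the currently fractional hops, ranging over $[0,1]$, and whose constraints are:
   - (a) $\mathrm{ex}(v,\mathrm{top}(v))=0$ for all $v\ne s$;
   - (b) every block has its recorded value;
   - (c) every node $v$ that is the tail of at least 6 currently fractional hops has energy at most $\lambda(v)$.
3. If some hop has just become integral and some hop is still fractional, repeat step 2. Otherwise the phase ends.

The set of nodes in (c) only shrinks, so the current $y$ is always feasible in step 2.

### 3.3 Proof of Lemma 3.1

**LEMMA 3.2.** *Let $T$ and $T'$ be the numbers of fractional loose ends at the beginning and at the end of a phase. If a fractional hop remains after the phase, then $1\le T'\le T/2$.*

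PROOF. Let $F\ne\emptyset$ be the set of fractional hops after the phase. Let $a(v)$ and $t(v)$ be the numbers of their main ends and loose ends at $v$. Let $A=\{v:a(v)>0\}$. Constraint (a) has coefficients $\pm1$ and an integral constant term, so $a(v)\ge2$ for all $v\in A$.

Put $\Gamma=\sum_{v\in A}(a(v)/2-1)$. Counting ends gives

$$|F|=|A|+\Gamma+T'/2.\tag{2}$$

Let $B$ be the set of nodes constrained by (c) in the last LP of the phase. The variables of this LP are exactly the hops in $F$, so $a(v)+t(v)\ge6$ for all $v\in B$. Checking the cases $a(v)\le2$, $a(v)=3$ and $a(v)\ge4$, we get

$$\max\{a(v)/2-1,\,0\}+t(v)/4\ge1\qquad\text{for all }v\in B.$$

Consequently,

$$|B|\le\Gamma+T'/4.\tag{3}$$

The last solution is basic, and none of its variables is at a bound. So $|F|$ is at most the rank of the constraints (a), (b) and (c). There are at most $T/8$ blocks, hence $|F|\le|A|+T/8+|B|$. By (2) and (3), this gives $T'/4\le T/8$.

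Now suppose that $T'=0$. Then no block contains a variable. Moreover, every variable occurs in two of the rows (a), with opposite signs, so these rows sum to zero. Therefore $|F|\le|A|-1+|B|\le|A|-1+\Gamma$, contradicting (2). ∎

There are at most $2n^2L$ ends. By Lemma 3.2, the number of phases is at most $\log_2(4n^2L)$. Every LP either fixes a hop or ends a phase, so the algorithm runs in polynomial time.

Properties (i) and (iii) hold throughout. The energy of $v$ is at most $\lambda(v)$ at the moment $v$ is first left out of (c). At that moment at most 5 hops leaving $v$ are fractional, and each of them can later add at most 2 to the energy. This proves (ii).

In any phase, a prefix of a list consists of complete blocks, ends that were already integral, and at most 7 other ends. So its value changes by at most 7 during the phase. Every $S(Q,j,i)$ is initially zero, and (iv) follows. The proofs of Lemma 3.1 and Theorem 2.1 are complete.

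**Remark.** Theorem 1.1 also holds if the head of $e$ pays a reception energy $d_iw'(e)$. In this case $\Pi$ counts both kinds of energy, and forbids an edge to a packet if either payment exceeds the corresponding battery. In Lemma 2.2, use $X(P,v)/2$ in place of $X(P,v)$, which gives $\lambda(v)\le6$. Keep constraint (c) as long as $v$ has at least 6 fractional ends. The rest of the proof is unchanged. By reversing the edges, the theorem then also covers packets with a common origin and different destinations.

## 4. PROOF OF THEOREM 1.2

### 4.1 The gadget

We construct a network that many packets of any one length can cross, but that few packets of all lengths can cross together. It is used again in Section 5.

All batteries are 1 and all costs are 0. A *free edge* has weight 0, and a *$d$-edge* has weight $1/d$. A *$d$-link* from $x$ to $x'$ is a free edge from $x$ to a new node, followed by a $d$-edge from that node to $x'$. In a routing of overload less than $C$, the packets on a $d$-link have total length less than $Cd$.

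Fix $C\ge2$ and lengths $d_1,\dots,d_C$ with $d_{j+1}\ge2d_j$. For a vector $a=(a_1,\dots,a_C)$ of nonnegative integers, call the index $j$ *alive* if $a_j>0$. We define a graph $H(a)$, with an *entry* and an *exit*, by induction on $a_1$.

- If $a_1=0$, then $H(a)$ consists of its entry, its exit, and, for every $j$, exactly $a_j$ $d_j$-links from the entry to the exit.
- If $a_1>0$, then $H(a)$ has one *child* for every alive $j$. Child $j$ is a copy of $H(a')$, where $a'$ is obtained from $a$ by subtracting 1 from every positive $a_i$ with $i\le j$. Join the children in series, in *decreasing* order of $j$, identifying the exit of each with the entry of the next. The entry of $H(a)$ is that of the first child, and its exit is that of the last child. Finally, add a *relay* node $v$, a free edge from the entry to $v$, and, for every alive $j$, a $d_j$-edge from $v$ to the exit of child $j$.

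The graph is acyclic. The $d_i$-edge of the relay *jumps over* child $j$ exactly when $i\le j$. A path from the entry to the exit is said to *cross* $H(a)$. For every child, such a path either crosses that child or uses an edge of the relay that jumps over it.

If $1\le K$ and all $a_j\le K$, then the recursion has depth at most $K$ and branching at most $C$. Hence

$$|V(H(a))|\le2C^K(CK+3).\tag{4}$$

**LEMMA 4.1.** *For every $j$, there are $a_j$ paths crossing $H(a)$ that use only free edges and $d_j$-edges, such that no two of them share a $d_j$-edge. Sending one packet of length $d_j$ along each of these paths uses energy at most 1 at every node.*

PROOF. The paths clearly exist if $a_1=0$ or $a_j=0$. Otherwise, by induction, every child $i\ge j$ has $a_j-1$ such paths and every child $i<j$ has $a_j$ of them. Concatenation gives $a_j-1$ paths crossing $H(a)$. One more path goes through the relay to the exit of child $j$, and continues along the unused paths of the later children. The energy bound holds because no node is the tail of two $d_j$-edges. ∎

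**LEMMA 4.2.** *Let $k=(k_1,\dots,k_C)$ be positive integers. Consider a routing of overload less than $C$ in a graph that contains $H(k)$. Then there is an index $h$ such that the packets of length $d_h$ that cross $H(k)$ have total length at most $C\sum_{j>h}k_jd_j$.*

PROOF. Consider a copy of $H(a)$ in the recursion with $a_1>0$, and let $v$ be its relay. For an alive $j$, let $t(j)\in\{j,\dots,C\}$ be the largest index such that none of $j+1,\dots,t(j)$ is alive. Since 1 is alive, the intervals $[j,t(j)]$ partition $\{1,\dots,C\}$. Call child $j$ *bypassed* if some packet of length $d_i$, with $i\ge t(j)$, leaves $v$ on an edge that jumps over child $j$.

We claim that some child is not bypassed. A packet of length $d_i$ that leaves $v$ on the $d_l$-edge can bypass only children $j$ with $[j,t(j)]\subseteq[l,i]$. If it bypasses any child, then $l\le i$, and the energy it uses at $v$ is

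$$d_i/d_l\ge2^{i-l}\ge i-l+1 .$$

If all children were bypassed, then the intervals $[l,i]$ of these packets would cover $\{1,\dots,C\}$. The energy of $v$ would then be at least $C$. This proves the claim.

Start at $H(k)$, and repeatedly descend into a child that is not bypassed. The descent stops at a copy of some $H(a)$ with $a_1=0$. Let $h$ be the largest index with $a_1=\dots=a_h=0$. Either $h=C$, or $h+1$ was alive throughout the descent.

A packet of length $d_h$ that crosses $H(k)$ must jump over the chosen child at some step of the descent, or else use a link of the final copy. We bound each of these possibilities.

- At a step that chooses a child $j\le h$, we have $t(j)\le h$. The child is not bypassed, so no packet of length $d_h$ jumps over it.
- At a step that chooses a child $j>h$, the jumping edges have a common tail and weights at least $1/d_j$. So together they carry length less than $Cd_j$. Each such step decreases the $j$th coordinate, so child $j$ is chosen at most $k_j-a_j$ times.
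- The final copy has $d_j$-links only for $j>h$. There are $a_j$ of them, and each carries length less than $Cd_j$.

Adding these bounds gives $C\sum_{j>h}k_jd_j$. ∎

### 4.2 The instance

Let $d_j=2^{j-1}$ and $k_j=C(2C^3)^{C-j}$. The graph is $H(k)$, and $s$ is its exit. For every $j$, place $k_j/C$ packets of length $d_j$ at the entry.

Split every packet of length $d_j$ evenly among the $k_j$ paths of Lemma 4.1. Every edge $e$ on these paths has $d_jw(e)\le1$. Each of the $C$ lengths uses energy at most $1/C$ at every node. Thus $\Pi$ is nonempty.

Since $k_jd_j=C^3k_{j+1}d_{j+1}$, for every $h$ we have

$$C\sum_{j>h}k_jd_j<\frac{C\,k_hd_h}{C^3-1}\le\frac{k_hd_h}{C}.$$

The right-hand side is the total length of the packets of length $d_h$, and all these packets must cross $H(k)$. By Lemma 4.2, every routing has overload at least $C$.

Finally, all $k_j\le C^{4C}$, so (4) gives $\log\log n=O(C\log C)$. Hence $C=\Omega(\log\log n/\log\log\log n)$, and Theorem 1.2 follows.

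## 5. PROOF OF THEOREM 1.3

### 5.1 Label Cover

An instance of Label Cover consists of a bipartite graph with sides $U$ and $W$, label sets $\Sigma$ and $\Sigma'$, and a map $\pi_{uz}:\Sigma\to\Sigma'$ for every edge $uz$. A labeling $a$ gives every $u\in U$ a label in $\Sigma$ and every $z\in W$ a label in $\Sigma'$. It *satisfies* the edge $uz$ if $\pi_{uz}(a(u))=a(z)$. We use the following standard consequence of the PCP theorem and parallel repetition, applied to 3-SAT with five occurrences of each variable.

**THEOREM 5.1** ([1, 17, 8]). *For every integer $C\ge2$, a 3-SAT formula of size $N$ can be transformed in time $N^{O(\log C)}$ into a Label Cover instance in which all degrees and $|\Sigma|$ are at most an integer $q=C^{O(1)}$, with the following properties. If the formula is satisfiable, then some labeling satisfies all edges. Otherwise, every labeling satisfies less than a $1/C$ fraction of the edges.*

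A *conflict* consists of a vertex $z\in W$ and a set of $C$ pairs $(u_1,a_1),\dots,(u_C,a_C)\in U\times\Sigma$, where the $u_i$ are distinct neighbors of $z$ and the labels $\pi_{u_iz}(a_i)$ are pairwise distinct. Every pair belongs to at most $\Delta=q^{2C}$ conflicts. We say that a labeling $a$ *selects* the pairs $(u,a(u))$.

**LEMMA 5.2.** *If the formula is satisfiable, then some labeling of $U$ selects at most one pair of every conflict. Otherwise, every labeling of $U$ selects all the pairs of some conflict.*

PROOF. A labeling that satisfies all edges projects the labels of all neighbors of $z$ to $a(z)$. This gives the first statement.

Suppose that a labeling of $U$ selects no entire conflict. Then the labels of the neighbors of each $z$ have fewer than $C$ distinct projections. Giving each $z$ the most frequent projection satisfies at least a $1/C$ fraction of the edges, so the formula is satisfiable. ∎

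### 5.2 The reduction

Color $U$ greedily with colors $1,\dots,m$, where $m=q^2$, so that vertices with a common neighbor get different colors. In particular, every conflict involves $C$ different colors. Set

$$\Lambda=Cq(\Delta+1)+1,\qquad\ell_j=C^j,\qquad K_j=(C\Lambda)^{m-j},\qquad B_j=C\sum_{i>j}K_i\ell_i .$$

Since $K_j\ell_j=\Lambda K_{j+1}\ell_{j+1}$, we have $B_j<CK_j\ell_j/(\Lambda-1)$, that is,

$$(\Delta+1)B_j<K_j\ell_j/q.\tag{5}$$

A *$j$-bundle* is a set of $K_j$ parallel $\ell_j$-links. Fix an order of the conflicts, and build the following instance.

- For every conflict, with colors $j_1<\dots<j_C$, take a separate gadget $H(K_{j_1},\dots,K_{j_C})$ for the lengths $\ell_{j_1},\dots,\ell_{j_C}$.
- For every $u\in U$, of color $j$, create an origin $r_u$ holding $K_j$ packets of length $\ell_j$.
- For every pair $(u,a)$, with $u$ of color $j$, create a *track*. It starts at $r_u$, passes in order through the gadgets of the conflicts containing $(u,a)$, and ends at $s$. Consecutive members of the track are joined by new $j$-bundles. These bundles enter gadgets at their entries and leave them at their exits.

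The graph is acyclic. Exactly $C$ bundles leave the exit of each gadget, one for each color of its conflict.

**LEMMA 5.3.** *If the formula is satisfiable, then some routing satisfies (1). Otherwise, every routing has overload at least $C$.*

PROOF. Suppose the formula is satisfiable, and take the labeling $a$ from Lemma 5.2. Send the packets of each $u$ along the track $(u,a(u))$, one on each link of every bundle and one on each path of Lemma 4.1 in every gadget. Every gadget is used by at most one $u$, so (1) holds.

Conversely, consider a routing of overload less than $C$. Let $u\in U$ have color $j$. Choose $a(u)$ so that packets of $u$ of total length at least $K_j\ell_j/q$ start on the track $(u,a(u))$.

Such a packet can leave the track only at the exit of a gadget, through an $i$-bundle with $i\ne j$. It cannot use a bundle with $i<j$, because it alone would use energy $\ell_j/\ell_i\ge C$ there. The bundles with $i>j$ at one exit carry total length at most $B_j$. The track has at most $\Delta$ gadgets. So by (5), the packets of $u$ that follow the whole track have total length at least

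$$K_j\ell_j/q-\Delta B_j>B_j .$$

Suppose that $a$ selects all the pairs of some conflict. Then for every color $j$ of this conflict, its gadget is crossed by packets of length $\ell_j$ whose total length exceeds $B_j$. This contradicts Lemma 4.2, whose bound for color $j$ is at most $B_j$. Hence $a$ selects no entire conflict, and the formula is satisfiable by Lemma 5.2. ∎

It remains to bound the size of the instance. We have $\log K_j\le C^{O(1)}$ for all $j$. By (4), there is a constant $\alpha$ such that every gadget and every bundle has size at most $\exp(\exp(C^\alpha))$. The same bound holds for the number of packets at an origin. The number of gadgets and bundles is $O(|U|q\Delta)$. For fixed $C$ the reduction is therefore polynomial, which proves the first part of Theorem 1.3.

For the second part, take $C=\lfloor(\ln\ln N)^{1/\alpha}\rfloor$. Then every gadget and every bundle has size at most $N$, and the reduction takes time $N^{O(\log\log\log N)}$. Consequently $\log\log n=O(\log\log N)$, and for large $N$ we have $C>(\log\log n)^\gamma$ with $\gamma=1/(2\alpha)$. By Lemma 5.3, a polynomial time algorithm with this approximation ratio would decide satisfiability in time $N^{O(\log\log\log N)}$. The proof of Theorem 1.3 is complete.
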